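# Iterations and Samples in Stochastic Optimization with Approximate Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many samples a stochastic first-order method needs in order to minimize a $\Gamma$-Lipschitz convex function to accuracy $\epsilon$, with probability $3/4$, in $k$ iterations. The feasible set is the $n$-dimensional Euclidean ball of radius $R$ or the simplex, where $R=1$. The samples have variance at most $\sigma^2$. Their mean is an $(\epsilon/100)$-subgradient, which the oracle may choose in view of the earlier test points. If $k$ exceeds $n$ by a polylogarithmic factor, about $(\sigma R/\epsilon)^2(1+n^3/k^2)$ samples, plus one per iteration, are sufficient. The former quantity is also necessary when $\Gamma R/\epsilon\ge n^{3/2}$. Without a limit on $k$, the optimal number of samples on the ball is, up to logarithmic factors,
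$$(\sigma R/\epsilon)^2+\min\left\{(\Gamma R/\epsilon)^2,\ n(1+\sigma R/\epsilon)^{2/3}\right\}.$$
The upper bounds also apply to unbiased samples of exact subgradients, whereas the lower bounds use the inexactness. Our methods come from a minimax argument and are not claimed to be computationally efficient.

**Keywords:** Stochastic Optimization, Subgradient Methods, Hedge Algorithm, Cutting-Plane Methods, Black-Box Model

## 1 Introduction

Mirror Descent Schemes, introduced by Nemirovski and Yudin [11] and extended by Nesterov [12], keep their guarantees when subgradients are replaced by random samples. Baes and Bürgisser [2] have used this robustness to analyze the Hedge Algorithm of Freund and Schapire [7], with random and with adversarial losses. Their Theorem 2.5 allows several samples per iteration and splits the error in two. One part is governed by the number $k$ of iterations, the other by the total number $M$ of samples.

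In this paper, we ask how far these two resources can be separated by *any* first-order method. Mirror Descent needs a number of iterations that is quadratic in the Lipschitz constant, even without noise. Cutting-Plane Methods need about $n$ iterations, but their stochastic versions [8, 9, 14] estimate every subgradient accurately. With $K:=\sigma R/\epsilon$, they use about $n+nK^2$ samples, while the statistical lower bound is only of order $K^2$. Marsden, O'Carroll, Sidford, and Zhang [9] have shown that about $n+K^2$ samples suffice for isotropic noise. They have asked whether a bound on the variance is enough for the same conclusion.

We show that about $K^2+n(1+K)^{2/3}$ samples suffice under a variance bound alone. The Lipschitz constant enters only through its logarithm. For $K=\sqrt n$ and a large Lipschitz constant, this lowers the bound of [9] from $n^2$ to $n^{4/3}$. More generally, once $k$ exceeds $n$ by a polylogarithmic factor, about $k+K^2(1+n^3/k^2)$ samples suffice for $k$ iterations. In particular, the statistical limit is reached with about $n^{3/2}$ iterations.

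We also prove that these bounds are optimal up to logarithmic factors when the Lipschitz constant is large and the sampled vectors are *approximate* subgradients, with a tolerance of $\epsilon/100$. Such vectors arise when an adversary plays a nearly best response, and both families of methods above tolerate them. In our lower bound, the oracle remembers the earlier test points. We do not claim that the bounds are optimal for exact subgradients.

Our proofs borrow several ideas. The passage through a Bayesian problem and the minimax theorem follows Bubeck, Dekel, Koren, and Peres [3], who build on Russo and Van Roy [13]. Storing and discarding subgradients according to a log-determinant is in the spirit of Vaidya's method [15]. The lower bound uses a chain of hidden directions, as in Nemirovski [10], and a "wall" that hides them from distant test points, as in Bubeck, Jiang, Lee, Li, and Sidford [4]. The main new ingredients are a martingale inequality (Lemma 3.4) and a family of problems in which every step along the chain forces the method to solve a fresh problem of dimension proportional to $n$.

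We describe the model and state the results in Section 2. The upper bound is derived in Section 3 and the lower bound in Section 4. The Appendix contains the proof of the martingale inequality.

## 2 Stochastic subgradient methods and their complexity

Throughout, $n\ge3$. The letters $c$ and $C$ denote positive absolute constants, whose values may change between occurrences.

### 2.1 The Black-Box Model with sampled subgradients

We treat two setups at once. The parameter $\ell$ collects the logarithmic factors that are specific to the simplex.

- **Ball.** $Q$ is the Euclidean ball of radius $R$ centered at the origin of $\mathbb R^n$, $\|\cdot\|=\|\cdot\|_*=\|\cdot\|_2$, and $\ell:=1$.
- **Simplex.** $Q$ is the standard simplex of $\mathbb R^n$, $\|\cdot\|=\|\cdot\|_1$, $\|\cdot\|_*=\|\cdot\|_\infty$, $R:=1$, and $\ell:=\ln n$.

A *problem* consists of an oracle and a convex function $f:Q\to\mathbb R$ that is $\Gamma$-Lipschitz for $\|\cdot\|$. We write $f^*$ for the minimum of $f$. When a point $x\in Q$ is submitted for the first time, the oracle selects a distribution $P_x$. Its mean $g(x)$ satisfies $\|g(x)\|_*\le\Gamma$ and
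$$f(y)\ge f(x)+\langle g(x),y-x\rangle-\delta\quad\forall\,y\in Q,\qquad E_{\tilde g\sim P_x}\|\tilde g-g(x)\|_*^2\le\sigma^2.$$
Thus $g(x)$ is a *$\delta$-subgradient*; see [5] for a study of inexact oracles. The selection may depend on the points submitted earlier, but it does not change afterwards.

In one *iteration*, a method submits a point $x$, new or old, and draws any number of independent samples from $P_x$. It receives no function values.

We fix an accuracy $\epsilon>0$ and set
$$\delta:=\epsilon/100,\qquad G:=\Gamma R/\epsilon,\qquad K:=\sigma R/\epsilon.$$
We assume $G\ge2$. A possibly randomized method is *reliable* if, on every problem, it returns with probability at least $3/4$ a point $x\in Q$ such that $f(x)-f^*\le\epsilon$. Such a method handles in particular the usual oracle, whose mean is an exact subgradient.

**Remark 2.1** *On the simplex, this model combines the two kinds of losses in [2]. An adversary answers the bet $x$ with a distribution of loss vectors from a fixed family. The value $f(x)$ is the largest expected loss that she can inflict. Her answer must be optimal up to $\delta$, and we only observe draws from it.* ■

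### 2.2 Mirror Descent Schemes and Cutting-Plane Methods

Stochastic Mirror Descent [11, 12] is reliable with $C\ell(G^2+K^2)$ samples, as the tolerance simply adds $\delta$ to its expected error. On the simplex, this method is the Hedge Algorithm [2]. On the ball and for exact subgradients, Corollary 4 in [9] gives $n+nK^2$ samples, up to logarithmic factors.

Conversely, every reliable method needs
$$M\ge c(1+K^2) \tag{1}$$
samples [1, 11]. Indeed, let $e:=e_1$ on the ball and $e:=e_1-e_2$ on the simplex. The method must distinguish the objectives $\pm2\epsilon\langle e,x\rangle/R$, which takes at least one sample. For $K\ge8$, the oracle may return $\pm\sigma e/2$ according to a coin with a bias of order $1/K$.

### 2.3 How many samples do $k$ iterations require?

**Theorem 2.1** *In both setups, there is a reliable method that uses at most $k$ iterations and $M$ samples, provided that*
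$$k\ge C\ell\, n\ln^5G\qquad\text{and}\qquad M\ge k+C\ell^4K^2\left(1+\frac{n^3\ln^9G}{k^2}\right).$$

**Theorem 2.2** *Let $k\ge n\ge C$ and $G\ge n^{3/2}$. In both setups, every reliable method that uses at most $k$ iterations and $M$ samples satisfies*
$$M\ge cK^2\left(1+\frac{n^3}{\ell\,k^2\ln^3n}\right).$$

On the ball, we obtain the optimal number of samples for all values of the parameters.

**Theorem 2.3** *Let $M^*$ be the smallest sample budget of a reliable method on the ball, and let $\Theta:=K^2+\min\{G^2,\ n(1+K)^{2/3}\}$. Then*
$$c\,\Theta/\ln G\le M^*\le C\,\Theta\ln^5G.$$

## 3 The Posterior Mean Algorithm

The aim of this section is the following result.

**Proposition 3.1** *In both setups, there is a reliable method that draws one sample per iteration and performs at most*
$$C\left(\ell^2K^2+\ell\,nK^{2/3}\ln^3G+\ell\,n\ln^5G\right)$$
*iterations.*

The method stores about $n$ subgradients and samples each of them $m$ times. Each stored subgradient will account for about $1+K/\sqrt m$ further iterations. The exponent $2/3$ balances these two costs.

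We use Nemirovski's inequality [6]: for independent centered random vectors $\xi_i\in\mathbb R^n$, we have $E\|\sum_i\xi_i\|_\infty^2\le2e\ln(n)\sum_iE\|\xi_i\|_\infty^2$. In both setups, the average $\bar g$ of $m$ samples at $x$ therefore satisfies
$$E\|\bar g-g(x)\|_*^2\le6\ell\sigma^2/m. \tag{2}$$

### 3.1 Reduction to a known distribution of problems

We rescale so that $R=1$, $\epsilon=50$, and $\delta=1/2$. Increasing $\sigma$ if necessary, we assume $\sigma\ge1$.

We first make the set of strategies finite. Test points and outputs are rounded to a fixed finite $1/(100\Gamma)$-net of $Q$. Every sample is projected, in the Euclidean sense, on the set $\{\|g\|_*\le\Gamma+100\sigma^2\}$. It is then rounded to a fixed finite $1/100$-net of this set.

In both setups, the projection is non-expansive for $\|\cdot\|_*$. It moves a sample $\tilde g$ by at most $(\|\tilde g-g(x)\|_*-100\sigma^2)_+$, which has expectation at most $1/100$. The mean of the samples thus changes by at most $1/50$. By the Lipschitz property, the new mean is a $1$-subgradient at the unrounded test point. After doubling $\Gamma$ and $\sigma$, we can therefore work with an oracle that has tolerance $1$ and finitely many possible replies. We set $L:=\ln\Gamma$, so that $1\le L\le C\ln G$.

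For a given $N$, there are now finitely many deterministic strategies with $N$ samples. Associate to each problem the vector of their failure probabilities, and apply the minimax theorem to the closed convex hull of these vectors. We obtain a reliable mixture of strategies as soon as the following holds:

> For every finitely supported distribution of problems, some deterministic strategy with $N$ samples fails with probability at most $1/4$.

We fix such a distribution. The function $f$ and a chosen minimizer $x^*$ are now random, and the strategy may use conditional expectations given the rounded samples.

### 3.2 The algorithm

The algorithm runs in *stages* $t=0,1,\ldots$ We write $E_t$ for the conditional expectation at the beginning of stage $t$, and $\Delta$ for an increment from $t$ to $t+1$. After the algorithm has stopped, all the sequences are kept constant.

Stage $t$ tests the point $x_t:=E_tx^*$. Let $g_t$ be the unknown mean of the samples at $x_t$, and define
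$$\hat g_{i,t}:=E_tg_i,\qquad s_i:=1+\langle g_i,x_i-x^*\rangle.$$
Since $g_i$ is a $1$-subgradient, we have for all $i,t$:
$$s_i\ge f(x_i)-f^*\ge0,\qquad \langle g_i,x_t-x^*\rangle\le f(x_t)-f(x_i)+s_i\le s_t+s_i. \tag{3}$$

We use the weighted norms
$$|v|_t^2:=\sum_jv_j^2/w_{t,j},\qquad |g|_{t,*}^2:=\sum_jw_{t,j}g_j^2.$$
On the ball, $w_{t,j}:=1$. On the simplex, $w_{t,j}:=\max\{1/n,x_{0,j},\ldots,x_{t,j}\}$.

The sampling in each stage ends with a *cleaning* procedure. Let $\hat E$ be the conditional expectation given all the samples drawn so far. For every point $x_i$ already tested, set
$$\operatorname{var}_i:=\min_{\bar g\in\mathbb R^n}\hat E\|g_i-\bar g\|_*^2,\qquad \operatorname{cov}_i:=\hat E\langle g_i-\hat Eg_i,\ x^*-\hat Ex^*\rangle.$$
If some $i$ has $\operatorname{var}_i>2\sigma^2$, we draw a sample at $x_i$. If there is no such $i$, but some $i$ has $|\operatorname{cov}_i|>1$, we draw a sample at that $x_i$. We repeat until neither case occurs.

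**Algorithm 3.1 (Posterior Mean Algorithm)** *Set $\alpha:=3400\,\ell\sigma^2$ and $m:=\lceil\ell\sigma^{2/3}\rceil$. Create an empty list $I_\rho$ for every power of two $\rho\in[4,1+2\Gamma]$.*

**for** $t\ge0$,

1. Set $x_t:=E_tx^*$.
2. If the index $t-1$ has just been stored, draw $m$ samples at $x_{t-1}$. In any case, draw one sample at $x_t$, and clean.
3. If $E_{t+1}[f(x_t)-f^*]\le4$, return $x_t$. Otherwise, on the simplex, give up if $\sum_jw_{t+1,j}>24\ell$.
4. Define the *scale* $\rho$ of the stage by $\rho\le E_{t+1}s_t<2\rho$. Delete from $I_\rho$ every $i$ with $E_{t+1}s_i>32L\rho$.
5. Store $t$ in $I_\rho$, unless
$$\langle\hat g_{t,t+1},v\rangle^2\le\alpha|v|_{t+1}^2+\sum_{i\in I_\rho}\langle\hat g_{i,t+1},v\rangle^2\qquad\forall\,v\in\mathbb R^n. \tag{4}$$

**end** ■

The scale is well-defined by (3), and there are at most $3L$ scales. On the simplex, $\sum_jw_{t,j}$ starts at no more than $2$ and grows by at most $1$ per stage, so it never exceeds $25\ell$. Hence $|g|_{t,*}^2\le25\ell\|g\|_*^2$ in both setups.

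### 3.3 The geometry and the cost of cleaning

**Lemma 3.1** *The following statements hold for every $t_0$.*

*(a) For every martingale with values in $Q$, the expected sum of the squared $\|\cdot\|$-norms of its increments is at most $2\ell$. Also, $E_{t_0}\sum_{t\ge t_0}|\Delta x_t|_{t+1}^2\le2\ell$.*

*(b) Let $g$ be a bounded random vector, let $\hat g_t:=E_tg$, and let $\bar g$ be known at the beginning of stage $t_0$. Then*
$$E_{t_0}\sum_{t\ge t_0}|\Delta\hat g_t|_{t+1,*}^2\le425\,\ell\,E_{t_0}\|g-\bar g\|_*^2.$$

*(c) For $a\in\{x_0,\ldots,x_t\}$, we have $E_t|a-x_{t+1}|_{t+1}^2\le|a-x_t|_t^2+3E_t|\Delta x_t|_{t+1}^2$.*

**Proof**
On the ball, everything follows from the orthogonality of martingale increments. We consider the simplex.

(a) The entropy prox-function has range $\ln n$. Its expected increase in a martingale step from $x$ to $x'$ is the expected Kullback–Leibler divergence of $x'$ from $x$. This divergence is at least $\frac12\|x'-x\|_1^2$ by Pinsker's inequality. It is also at least $\frac12\sum_j(x_j'-x_j)^2/\max\{x_j,x'_j\}$ by Taylor's formula.

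(b) We split $w_{t+1}=w_t+\Delta w_t$. The contribution of $\Delta w_t$ is at most $25\ell\cdot4\sup_{t\ge t_0}\|\hat g_t-\bar g\|_\infty^2$. By Doob's inequality, its expectation is at most $400\,\ell\,E_{t_0}\|g-\bar g\|_\infty^2$.

For the contribution of $w_t$, write $w_t=\sum_{u=t_0}^t\omega_u$, where $\omega_u\ge0$ is known at the beginning of stage $u$. We have $E_u\sum_{t\ge u}(\Delta\hat g_{t})_j^2\le E_u\|g-\bar g\|_\infty^2$ for every $j$. After exchanging the sums, the expected contribution is at most
$$E_{t_0}\Big[\sum_{u,j}\omega_{u,j}\|g-\bar g\|_\infty^2\Big]\le25\,\ell\,E_{t_0}\|g-\bar g\|_\infty^2.$$

(c) Fix a coordinate. Denote by $y,d,w,w'$ the corresponding components of $a-x_t$, $\Delta x_t$, $w_t$, and $w_{t+1}$. Then $|y|\le w$ and $0\le w'-w\le|d|$, so that
$$\frac{(y-d)^2}{w'}\le\frac{y^2}{w}-\frac{2yd}{w}+2|yd|\,\frac{w'-w}{ww'}+\frac{d^2}{w'}\le\frac{y^2}{w}-\frac{2yd}{w}+\frac{3d^2}{w'}.$$
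The term $2yd/w$ has conditional expectation zero. ■

**Lemma 3.2** *In expectation, cleaning uses at most one sample per stage, plus $18\ell\sigma^2$ samples in total.*

**Proof**
The quantity $\operatorname{var}_i$ is a nonnegative supermartingale, as it is a minimum of martingales. After any sample at $x_i$, its expectation is at most $\sigma^2$, because that sample is a candidate for $\bar g$. This applies in particular to the first sample. Each sample triggered by $\operatorname{var}_i>2\sigma^2$ thus decreases its expectation by at least $\sigma^2$. The expected number of these samples is at most one for each tested point.

Now let $\tilde g$ be a sample triggered by $|\operatorname{cov}_i|>1$, so that $\operatorname{var}_i\le2\sigma^2$. Let $\bar g$ attain $\operatorname{var}_i$. Let $\hat x$ and $\hat x'$ be the conditional means of $x^*$ before and after this sample. The noise is centered given the problem, so
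$$1<|\operatorname{cov}_i|=\big|\hat E\langle\tilde g-\bar g,\hat x'-\hat x\rangle\big|\le3\sigma\big(\hat E\|\hat x'-\hat x\|^2\big)^{1/2}.$$
By Lemma 3.1(a), the expected number of these samples is at most $18\ell\sigma^2$. In particular, every cleaning terminates almost surely. ■

### 3.4 Counting the stages

**Lemma 3.3** *For each scale $\rho$, the expected number of indices ever stored in $I_\rho$ is at most $CnL$.*

**Proof**
At the beginning of stage $t$, let $Z$ be the matrix with rows $\operatorname{diag}(w_t)^{1/2}\hat g_{i,t}$ for $i\in I_\rho$. Define
$$\Phi(Z):=\ln\det(I+Z^TZ/\alpha).$$
With $H:=\alpha I+Z^TZ$, the second derivative of $\Phi$ in a direction $Y$ equals
$$2\|YH^{-1/2}\|_F^2-\|H^{-1/2}(Z^TY+Y^TZ)H^{-1/2}\|_F^2\ \ge\ -2\|YH^{-1/2}\|_F^2\ \ge\ -\frac2\alpha\|Y\|_F^2,$$
because $ZH^{-1/2}$ is a contraction. Therefore $\Phi(Z)+\|Z\|_F^2/\alpha$ is convex.

We decompose the change of $\Phi$ during a stage into four steps.

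1. *The conditional means are updated.* By Jensen's inequality, the expected loss is at most $\sum_{i\in I_\rho}E_t|\Delta\hat g_{i,t}|_{t,*}^2/\alpha$. When $i$ is stored, $\operatorname{var}_i\le2\sigma^2$. By Lemma 3.1(b), its expected contribution over all later stages is at most $850\ell\sigma^2/\alpha=1/4$.
2. *The weights increase.* This does not decrease $\Phi(Z)=\ln\det(I+ZZ^T/\alpha)$.
3. *Some indices are deleted.* Each deletion loses at most $\ln(1+25\ell\Gamma^2/\alpha)\le2L$. The nonnegative martingale $E_ts_i$ is below $2\rho$ when $i$ is stored. It ever exceeds $32L\rho$ with probability at most $1/(16L)$. The expected loss is thus at most $1/8$ per stored index.
4. *The index $t$ is possibly stored.* In that case (4) fails, and $\Phi$ gains at least $\ln2$.

Let $J$ be the number of indices stored in $I_\rho$ during the first $T$ stages. We have $\ln2-3/8>0.3$. Also, $\Phi\le n\ln(1+J\Gamma^2/n)$ by the inequality of arithmetic and geometric means. Hence
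$$0.3\,EJ\le n\ln(1+\Gamma^2EJ/n),$$
which implies $EJ\le CnL$. It remains to let $T$ go to infinity. ■

The next lemma limits how much the test points move in the direction of one subgradient. The essential feature is the square root of $V$: a direct estimate gives a bound proportional to a second moment. The proof is given in the Appendix.

**Lemma 3.4** *Let $g$ be a random vector with $\|g\|_*\le\Gamma$, and set $\hat g_t:=E_tg$. Assume that $c_t:=E_t\langle g-\hat g_t,x^*-x_t\rangle$ satisfies $|c_t|\le1$ for all $t\ge t_0$. Call $t\ge t_0$ regular if $E_{t+1}[\langle g,x_t-x^*\rangle_+]\le1$. With $V:=E_{t_0}\sum_{t\ge t_0}|\Delta\hat g_t|_{t+1,*}^2$, we have*
$$E_{t_0}\sum_{t\text{ regular}}\min\left\{1,\langle\hat g_{t+1},\Delta x_t\rangle^2\right\}\le CL\left(1+\sqrt{\ell V}\right).$$

**Proof of Proposition 3.1**
Fix a scale $\rho$ and set $U:=34L\rho$. Consider a stage $t$ of scale $\rho$ whose index is not stored. After the cleaning,
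$$\langle\hat g_{t,t+1},x_t-x_{t+1}\rangle=E_{t+1}s_t-1+\operatorname{cov}_t\ge\rho-2\ge\rho/2.$$
We apply (4) to $v=\Delta x_t$. As $U\ge\rho$, we may truncate the terms of the sum at $U^2$, which gives
$$\frac{\rho^2}{4}\le\alpha|\Delta x_t|_{t+1}^2+U^2\sum_{i\in I_\rho}\min\left\{1,\frac{\langle\hat g_{i,t+1},\Delta x_t\rangle^2}{U^2}\right\}. \tag{5}$$
For every $i$ in this sum, (3) and Step 4 yield
$$E_{t+1}[\langle g_i,x_t-x^*\rangle_+]\le2\rho+32L\rho\le U.$$

For each stored index $i$, we apply Lemma 3.4 to $g:=g_i/U$ with $t_0:=i+2$. Cleaning ensures that $|c_t|\le1$, and we have just seen that every stage $t\ge t_0$ at which $i$ appears in (5) is regular. Stage $i+1$ draws $m$ samples at $x_i$. By (2) and Lemma 3.1(b), we get $E_{i+1}V\le C\ell^2\sigma^2/(mU^2)$, and so
$$E_{i+1}\sqrt{\ell V}\le C\ell\sigma^{2/3}/(L\rho).$$
Stage $i+1$ itself contributes at most $1$. The expected sum over $t$ of the minima associated with $i$ in (5) is therefore at most $C(L+\ell\sigma^{2/3}/\rho)$.

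We sum (5) over $t$ and use Lemmas 3.1(a) and 3.3. The expected number of stages of scale $\rho$, stored or not, is at most
$$C\left(\frac{\ell^2\sigma^2}{\rho^2}+nL^4+\frac{\ell nL^3\sigma^{2/3}}{\rho}\right).$$
We then sum over the scales. The groups of $m$ samples cost at most $CmnL^2$ in expectation, and Lemma 3.2 accounts for the cleaning. The expected total number of samples is thus at most
$$N_0:=C\left(\ell^2\sigma^2+nL^5+\ell nL^3\sigma^{2/3}\right).$$

We interrupt the algorithm after $\lceil12N_0\rceil$ samples. It can fail in three ways, each with probability at most $1/12$ by Markov's inequality.

1. It is interrupted.
2. It returns a point with $f(x_t)-f^*>48$.
3. It gives up on the simplex. Here the maximal inequality gives $E\sup_tw_{t,j}\le1/n+x_{0,j}\ln n$, and these bounds sum to at most $2\ell$.

Otherwise, the rounded output has an error below $50$. Since $\sigma\le C(1+K)$ in our normalization, Subsection 3.1 concludes the proof. ■

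**Proof of Theorem 2.1**
At each iteration, we average $\lfloor M/k\rfloor\ge M/(2k)$ samples. By (2), this replaces $K^2$ by at most $12\ell K^2k/M$. Under the assumptions of the theorem, each of the three terms in Proposition 3.1 is then at most $k/3$. ■

## 4 The trade-off is optimal for approximate subgradients

We derive the lower bounds from the following statement.

**Proposition 4.1** *There are absolute constants $c_0,C_0>0$ with the following property. Let $h\ge2$ be an integer with $h\ln n\le c_0n$. Assume that $G\ge C_0\sqrt{nh}$ on the ball, or that $G\ge C_0n\sqrt h$ on the simplex. Then no reliable method satisfies both*
$$k\le\frac{c_0\,nh}{\ln n}\qquad\text{and}\qquad M\le c_0\,n\left(1+\frac{K^2}{\ell h^2\ln n}\right).$$

Our problems have two groups of variables, $a$ and $z$. The method has to move $a$ along a hidden path of $h$ steps. To discover the next step, it must also find $z\approx Ba$ for an unknown matrix $B$. With few samples, the noise hides $B$. With few iterations, the remaining information in the replies cannot determine all these vectors $z$.

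### 4.1 A family of hard problems

We rescale so that $R=\epsilon=1$ and $\delta=1/100$, and we set
$$\eta:=\delta/4,\quad\kappa:=64/\delta,\quad b:=\lceil12\kappa^2\eta^{-2}\ln n\rceil,\quad q:=hb,\quad p:=\lfloor n/5\rfloor,$$
$$\theta:=\frac1{2\sqrt h},\qquad\beta:=\frac1{8\sqrt p},\qquad\mu:=\frac{7\kappa}{\beta\theta}.$$
If $c_0$ is small enough, then $n$ is large and $q\le p$.

We split the coordinates of $\mathbb R^q$ into $h$ blocks of size $b$. Let $d_j$ be supported on block $j$, with independent uniform entries $\pm\theta/\sqrt b$. These vectors are orthogonal and have norm $\theta$. Define $v_0:=0$, $v_j:=d_1+\cdots+d_j$, and
$$P_j:=\operatorname{conv}\{v_0,\ldots,v_j\},\qquad\psi_j(a):=2-\frac{2\langle d_j,a\rangle}{\theta^2},$$
$$F_j(a):=\max\left\{\frac\kappa\theta\operatorname{dist}(a,P_j),\ \psi_1(a),\ldots,\psi_j(a)\right\}.$$
The distance is Euclidean. Let $B$ be a $p\times q$ matrix with rows $B_i$ and independent $N(0,\beta^2)$ entries. For $(a,z)\in\mathbb R^q\times\mathbb R^p$, we set
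$$f_j(a,z):=\max\{F_j(a),\ \mu\|z-Ba\|_\infty\},\qquad f:=f_h.$$
The function $f$ is convex and nonnegative, and it vanishes at $(v_h,Bv_h)$.

We have $\|v_h\|_2=1/2$ and $E\|Bv_h\|_2^2=1/256$. By Markov's inequality and a Gaussian tail bound, the event
$$\|Bv_h\|_2\le1/2,\qquad\max_i\|B_i\|_2\le1 \tag{6}$$
has probability at least $19/20$. On this event, all the pieces of the functions $f_j$ have Euclidean Lipschitz constant at most $\sqrt2\mu\le C\sqrt{nh}$.

**The oracle.** The oracle keeps a *state* $j$, initially $1$. While $j<h$, it treats a new point $(a,z)$ as follows.

- If $f_j(a,z)\ge2-\delta/2$, it selects the gradient of a piece that attains $f_j(a,z)$. Ties are broken in a fixed order.
- Otherwise, it selects the gradient of $\psi_{j+1}$ and moves to state $j+1$. We call such a point *advancing*.

If the selected piece is $\pm\mu(z_i-\langle B_i,a\rangle)$, the oracle adds $N(0,\sigma_0^2I/q)$ noise to the $a$-component of each sample. The other pieces carry no noise.

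These rules define the *ideal* oracle. The *actual* oracle follows them too, except that it returns an exact noiseless subgradient when the selected vector is not a $\delta$-subgradient of $f$. Both oracles return exact subgradients in state $h$.

**The feasible set.** On the ball, $(a,z)$ consists of the first $q+p$ coordinates of $x$, and $\sigma_0:=\sigma$.

On the simplex, we choose $q+p$ disjoint pairs of coordinates and form their differences. The vector $a$ is $\sqrt q$ times the first $q$ differences, and $z$ is $\sqrt p$ times the others. Replies are pulled back by the transpose of this linear map. On the event (6), we have $\|v_h\|_1/\sqrt q+\|Bv_h\|_1/\sqrt p\le1$, so the zero of $f$ is feasible. The Lipschitz constant and the means of the replies are bounded by $Cn\sqrt h$. Each noisy coordinate has variance $\sigma_0^2$, so we may take $\sigma_0^2:=c\sigma^2/\ln n$.

In both setups, on the event (6), the actual oracle defines an admissible problem with $f^*=0$.

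### 4.2 The method must follow the path

Consider a point $(a,z)$ and a state $j<h$. Let $\bar a$ be the projection of $a$ on $P_j$, and let $y:=a-\bar a$. We call the point *typical* if
$$|\langle y,v_l-v_{l'}\rangle|\le\frac{\eta\theta}{\kappa}\|y\|_2\qquad\text{for all }j\le l'<l\le h.$$

**Lemma 4.1** *At a typical point, the ideal oracle selects a $\delta$-subgradient of $f$, and $f(a,z)>1$.*

**Proof**
Let $D:=\kappa\|y\|_2/\theta$. For $l>j$, we have $\langle d_l,a\rangle=\langle d_l,y\rangle$, and so
$$|\psi_l(a)-2|\le2\eta D/\kappa^2\le\eta D/3. \tag{7}$$
Hence $\psi_l(a)\le\max\{2+\eta,D\}$. As $P_j\subseteq P_h$, we deduce that
$$f(a,z)\le\max\{f_j(a,z),\ 2+\eta\}. \tag{8}$$

If $y\ne0$, the linearization of the distance term of $F_j$ at $a$ is
$$A(a'):=\frac\kappa\theta\left\langle\frac y{\|y\|_2},a'-\bar a\right\rangle.$$
It is nonpositive on $P_j$. By typicality, it is at most $\eta$ at $v_l$ for $l>j$, hence on all of $P_h$. Therefore $A\le f+\eta$ everywhere. The other pieces of $f_j$ are affine minorants of $f$.

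Suppose that $f_j(a,z)\ge2-\delta/2$. By (8), the selected piece is within $\delta/2+\eta$ of $f$ at $(a,z)$. Its gradient is thus a subgradient with tolerance $\delta/2+2\eta=\delta$.

In the opposite case, we have $D<2$. Then (7) and (8) show that the affine minorant $\psi_{j+1}$ is within $2\eta$ of $f$ at $(a,z)$.

Finally, $f(a,z)\ge\max\{D-\eta,\ 2-\eta D/3\}\ge2-\eta>1$. ■

**Lemma 4.2** *Let $a_1,\ldots,a_{h-1}$ satisfy $F_j(a_j)<2-\delta/2$ for each $j$. We can choose among them a sequence of $r\ge\delta^2(h-1)/256$ points, each at distance more than $\theta/\kappa$ from the span of the previous ones.*

**Proof**
Take a maximal sequence with this property, and let $S$ be its span, of dimension $r$. Every $a_j$ is within $\theta/\kappa$ of $S$. It is also within $2\theta/\kappa$ of its projection $\bar a_j$ on $P_j$. Hence there is $a_j'\in S$ with $\|a_j'-\bar a_j\|_2\le3\theta/\kappa$. Since $\psi_j(a_j)<2-\delta/2$, we have
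$$\langle d_j,\bar a_j\rangle/\theta^2\ge\delta/4-2/\kappa.$$

Define $W:\mathbb R^q\to\mathbb R^{h-1}$ by $(Wa)_l:=\langle d_l-d_{l+1},a\rangle/\theta^2$. Its norm is at most $2/\theta$, and $Wv_j=e_j$ for $1\le j<h$. Thus $\|W\bar a_j\|_2\le1$ and $(W\bar a_j)_j=\langle d_j,\bar a_j\rangle/\theta^2$.

The square matrix with columns $Wa'_j$ has rank at most $r$. Its columns have norm at most $2$, and its diagonal entries are at least $\delta/4-8/\kappa=\delta/8$. The squared trace of a matrix is at most its rank times its squared Frobenius norm. Therefore $(h-1)^2\delta^2/64\le4r(h-1)$. ■

### 4.3 The cost of following the path

**Proof of Proposition 4.1**
Consider a method that respects both budgets, and run it against the ideal oracle.

In state $j$, the run has not used $d_{j+1},\ldots,d_h$, so their signs are still independent and uniform. By Hoeffding's inequality, each condition in the definition of typicality fails with probability at most $2\exp(-\eta^2b/(2\kappa^2))\le2n^{-6}$. There are at most $n^2$ conditions per point, and at most $k+1\le n^2$ points including the output. With probability at least $19/20$, all the points produced before state $h$ is reached are typical.

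We now show that state $h$ is reached with probability at most $1/20$. Label each new point by the type of its reply: a signed row of $B$, a piece of $F_j$, or an advance. There are at most $(2p+2)^k\le n^k$ sequences of labels.

Fix one such sequence. Its *forced run* is the run in which the type of each reply is dictated by the labels. It uses the same noise variables and the same random choices of the method as the ideal run, and it stops in state $h$. An undefined gradient is replaced by zero. The ideal run coincides with the forced run of its own labels.

A forced run sees $B$ only through the noisy samples of its rows. We condition on the vectors $d_j$, on the random choices of the method, and on all these samples. If row $i$ has been sampled $n_i$ times, Bayes' formula shows that the rows are independent Gaussian vectors with covariance
$$\left(\beta^{-2}+n_iq\mu^2/\sigma_0^2\right)^{-1}I.$$
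(For $\sigma_0=0$, unsampled rows keep their original law.) This covariance is at least $\beta^2I/2$ whenever
$$n_i\le m_0:=\frac{\sigma_0^2}{q\mu^2\beta^2}=\frac{\sigma_0^2}{196\kappa^2h^2b}.$$
For small $c_0$, the sample budget is at most $\frac p2\max\{1,m_0\}$. So at least $p/2$ rows satisfy $n_i\le m_0$.

Suppose that the forced run reaches state $h$, with advancing points $(a_j,z_j)$. For it to be the ideal run, we need
$$F_j(a_j)<2-\delta/2\qquad\text{and}\qquad\|z_j-Ba_j\|_\infty<2/\mu\qquad\text{for }1\le j<h.$$
The points $(a_j,z_j)$, and hence the first condition, are determined by our conditioning. If this condition holds, Lemma 4.2 provides a sequence of $r$ points.

Take a row with $n_i\le m_0$, and reveal its scalar products with these points one after the other. Each is conditionally Gaussian, with standard deviation at least $\beta\theta/(\sqrt2\kappa)$. It falls in the prescribed interval of length $4/\mu$ with probability at most
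$$\frac{4\kappa}{\sqrt\pi\,\mu\beta\theta}=\frac4{7\sqrt\pi}<\frac1e.$$
The second condition thus holds with probability at most $\exp(-pr/2)$. Summing over the sequences of labels, the ideal run reaches state $h$ with probability at most
$$n^k\exp\left(-\frac{p\,\delta^2(h-1)}{512}\right)\le\frac1{20},$$
provided that $c_0$ is small enough.

With probability at least $9/10$, the ideal run therefore stays below state $h$ and produces only typical points. By Lemma 4.1, it then coincides with the actual run, and its output has an error larger than $1$. A reliable method would succeed with probability at least $\frac34\cdot\frac{19}{20}$, a contradiction. ■

### 4.4 Proofs of the lower bounds

**Proof of Theorem 2.2**
For $k>n^{3/2}$, the claim follows from (1). Otherwise, we take $h:=\lceil k\ln n/(c_0n)\rceil\le C\sqrt n\ln n$. For $n$ large and $G\ge n^{3/2}$, the assumptions of Proposition 4.1 hold, and its bound on $k$ is satisfied. Hence
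$$M>\frac{c_0nK^2}{\ell h^2\ln n}\ge\frac{cK^2n^3}{\ell k^2\ln^3n}.$$
We combine this inequality with (1). ■

**Proof of Theorem 2.3**
The upper bound is the better of Proposition 3.1 and Stochastic Mirror Descent.

For the lower bound, set
$$h:=\lceil2(1+K)^{2/3}\rceil,\qquad n':=\min\{n,\lfloor G^2/(C_0^2h)\rfloor\}.$$
Then $\Theta\le K^2+C(n'+1)h$. On the ball, the construction of Subsection 4.1 can be carried out with $n'$ in place of $n$, by ignoring the extra coordinates.

Assume first that $n'\ge3$ and $h\ln n'\le c_0n'$. A method with $M$ samples needs at most $M$ iterations, and $1+K^2/h^2\ge ch$. Proposition 4.1 thus gives $M^*\ge cn'h/\ln n'$, where $\ln n'\le C\ln G$. Together with (1), this proves the claim.

In the remaining case, $n'\le Ch^2$. Then $\Theta\le K^2+Ch^3\le C(1+K^2)$, and (1) suffices. ■

## 5 Appendix

### 5.1 Proof of Lemma 3.4

In this proof, $E$ stands for $E_{t_0}$ and all sums run over $t\ge t_0$. We set
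$$S:=1+\sqrt{2\ell V},\qquad\lambda:=S/(2\ell).$$
We construct nonnegative quantities $\varepsilon_t$ with a small expected sum, and we show that they dominate the terms to be bounded.

1. **The increments of $c_t$.** Since $c_t=E_t\langle g,x^*\rangle-\langle\hat g_t,x_t\rangle$, we have $E_t\Delta c_t=-E_t\langle\Delta\hat g_t,\Delta x_t\rangle$. We sum the identity $(\Delta c_t)^2=c_{t+1}^2-c_t^2-2c_t\Delta c_t$ and use $|c_t|\le1$. The Cauchy–Schwarz inequality and Lemma 3.1(a) give
$$E\sum_t(\Delta c_t)^2\le1+2E\sum_t|\Delta\hat g_t|_{t+1,*}|\Delta x_t|_{t+1}\le2S.$$

2. **A potential function.** For $a\in Q$, consider the martingales
$$A_t(a):=1+E_t[\langle g,a-x^*\rangle_+],\qquad B_t(a):=1+E_t[\langle g,x^*-a\rangle_+].$$
They take their values in $[1,1+2\Gamma]$ and satisfy
$$A_t(a)-B_t(a)=\langle\hat g_t,a-x_t\rangle-c_t. \tag{9}$$
Let $a_t$ minimize
$$\phi_t(a):=\ln\big(A_t(a)B_t(a)\big)+\lambda|a-x_t|_t^2$$
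over $\{x_{t_0},\ldots,x_t\}$. Comparing with $a=x_t$, we get $0\le\phi_t(a_t)\le4L$. In particular, $|a_t-x_t|_t^2\le4L/\lambda$.

   With $\chi(u):=u-1-\ln u\ge0$, define
$$D_t:=\chi\left(\frac{A_{t+1}(a_t)}{A_t(a_t)}\right)+\chi\left(\frac{B_{t+1}(a_t)}{B_t(a_t)}\right)+\big[\phi_{t+1}(a_t)-\phi_{t+1}(a_{t+1})\big].$$
All three terms are nonnegative. Both ratios have conditional expectation $1$, so Lemma 3.1(c) yields
$$E_t[\phi_{t+1}(a_{t+1})+D_t]\le\phi_t(a_t)+3\lambda E_t|\Delta x_t|_{t+1}^2.$$
Therefore $E\sum_tD_t\le4L+3S$. We now set
$$\varepsilon_t:=D_t+\lambda|\Delta x_t|_{t+1}^2+(\Delta c_t)^2+\langle\Delta\hat g_t,a_t-x_t\rangle^2.$$
The last terms have an expected sum of at most $4LV/\lambda\le4LS$. Altogether, $E\sum_t\varepsilon_t\le14LS$.

3. **Regular stages.** Let $t$ be regular, and let $y:=\langle\hat g_{t+1},\Delta x_t\rangle$. We claim that
$$\min\{1,y^2\}\le22500\,\varepsilon_t. \tag{10}$$
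We may assume that $\varepsilon_t\le1/2500$. Write $A,B$ for $A_t(a_t),B_t(a_t)$, and $A',B'$ for $A_{t+1}(a_t),B_{t+1}(a_t)$. Let $w:=A+B\ge2$.

   We have $\chi(u)\ge(u-1)^2/4$ for $0<u\le2$, and $\chi(u)>0.3$ for $u>2$. Hence $|A'-A|+|B'-B|\le2\sqrt{\varepsilon_t}\,w$. By (9),
$$y=\langle\Delta\hat g_t,a_t-x_t\rangle-\Delta c_t-(A'-A)+(B'-B),$$
so that
$$|y|\le3\sqrt{\varepsilon_t}\,w. \tag{11}$$

   It remains to bound $w$. Regularity means that $A_{t+1}(x_t)\le2$. By (9), $B_{t+1}(x_t)=A_{t+1}(x_t)+y+c_{t+1}\le3+|y|$. As $x_t$ is a candidate for $a_{t+1}$,
$$\phi_{t+1}(a_{t+1})\le\ln\big(2(3+|y|)\big)+\lambda|\Delta x_t|_{t+1}^2.$$
On the other hand, $A'B'\ge(A'+B')/2\ge w/4$, so $\phi_{t+1}(a_t)\ge\ln(w/4)$. By the definition of $\varepsilon_t$ and by (11), we obtain
$$w\le8\exp(\varepsilon_t)(3+|y|)\le25\left(1+\sqrt{\varepsilon_t}\,w\right)\le25+w/2.$$
Thus $w\le50$, and (11) implies (10).

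Summing (10) over the regular stages proves the lemma. ■

## References

[1] A. Agarwal, P. Bartlett, P. Ravikumar, and M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Transactions on Information Theory*, 58(5):3235–3249, 2012.

[2] M. Baes and M. Bürgisser. Hedge Algorithm and Subgradient Methods. Preprint, ETH Zurich, 2010.

[3] S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *Conference on Learning Theory*, 2015.

[4] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *Advances in Neural Information Processing Systems*, 2019.

[5] O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, 146:37–75, 2014.

[6] L. Dümbgen, S. van de Geer, M. Veraar, and J. Wellner. Nemirovski's inequalities revisited. *American Mathematical Monthly*, 117(2):138–160, 2010.

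[7] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55:119–139, 1997.

[8] E. Gladin and K. Zainullina. Ellipsoid method for convex stochastic optimization in small dimension. *Computer Research and Modeling*, 13, 2021.

[9] A. Marsden, L. O'Carroll, A. Sidford, and C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.

[10] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4):451–463, 1994.

[11] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. John Wiley, 1983.

[12] Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 120(1):221–259, 2009.

[13] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17(68):1–30, 2016.

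[14] A. Sidford and C. Zhang. Quantum speedups for stochastic optimization. *Advances in Neural Information Processing Systems*, 2023.

[15] P. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 73:291–341, 1996.
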